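# Long Steps Accelerate Every Iterate of Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhou (2024) proved that, when the horizon $T$ is unknown, the last iterate of proximal SGD has error $O(LD^2/T+\nu D\log T/\sqrt T)$ on convex problems. Here $L$ is the smoothness constant, $D$ is the initial distance to a minimizer, and $\nu$ measures noise and non-smoothness. Long steps can reduce the first term when gradients are exact or the horizon is prescribed. We treat the case in which neither holds. In the Euclidean setting, we construct one infinite step-size sequence whose error at every $T$ is, up to logarithmic factors and with rounded exponents,
$$
\frac{LD^2}{T^{1.119}}+\Big(\frac{LD^2}{T}\Big)^{0.807}\Big(\frac{\nu D}{\sqrt T}\Big)^{0.193}+\frac{\nu D}{\sqrt T}.
$$
The bound covers composite objectives and unbounded domains, both in expectation and in high probability. We also prove a lower bound with the same exponents. In particular, the middle term is unavoidable.

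## 1 Introduction

We study $\min_{x\in\mathcal X}F(x):=f(x)+h(x)$, where $f$ and $h$ are convex, $f$ is accessed through stochastic subgradients, and $h$ through its proximal map. The method is plain proximal SGD. It uses neither momentum nor averaging, and it returns its current iterate.

Liu and Zhou (2024) gave a unified analysis of this iterate. Suppose $f$ is $(L,M)$-smooth and the noise level is $\sigma$. Their Theorem 3.1 provides step sizes, independent of $T$, for which
$$
\mathbb E[F(x^{T+1})-F(x^*)]=O\Big(\frac{LD^2}{T}+\frac{(M+\sigma)D\log T}{\sqrt T}\Big). \tag{1}
$$
Their Theorem 3.3 is the high-probability counterpart. The second term is optimal up to its logarithm. The first term dominates for roughly $(LD/(M+\sigma))^2$ iterations, which is a long time when the noise is small. No schedule with steps of size $O(1/L)$ can improve it.

With exact gradients, occasional long steps give $O(LD^2/T^{1.119})$ at every $T$ (Zhang et al., 2025). Noise creates two obstacles. A long step amplifies the errors of earlier oracle calls as well as its own. Moreover, the run may be stopped immediately after that step, before later steps repair the damage. This raises our first question.

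> *Q1: Can one horizon-free schedule improve (1) by a polynomial factor in the presence of noise, including for composite objectives and in high probability?*

One might hope simply to add the best noiseless rate to the statistical rate.

> *Q2: Is $\widetilde O(LD^2/T^{1.119}+\sigma D/\sqrt T)$ attainable? If not, what is the correct rate?*

### 1.1 Our Contributions

- We answer Q1 positively (Theorems 3.1 and 3.2). Up to a universal constant, our bound is never larger than (1). It is polynomially smaller when $T$ is large but polynomially below $(LD/(M+\sigma))^2$.
- We answer Q2 (Theorem 3.3). The proposed rate is impossible. Between the noiseless and statistical phases lies a third phase, in which the error decays like $T^{-0.904}$. Our exponents are optimal in all three phases.
- The analysis proves one deterministic inequality for all noise sequences. Both upper bounds follow from it.

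The upper bounds concern the Euclidean case of (1), with smoothness assumed on all of $\mathbb R^d$. We do not treat general mirror maps.

### 1.2 Related Work

We discuss methods without momentum or averaging. Faster rates are available with these devices (Lan, 2020).

**Last iterate with short steps:** Shamir and Zhang (2013) and Harvey et al. (2019) treat Lipschitz objectives. The proof of (1) builds on the moving reference points of Zamani and Glineur (2025), which we also use. Grimmer and Shen (2026) and Condat and Richtárik (2026) determine the exact worst case for steps up to $3/(2L)$. For an unknown horizon, Kornowski and Shamir (2026) identify the rate $\sqrt{\log T/T}$ on Lipschitz problems. Li et al. (2026) characterize time-uniform rates on smooth problems by a series test, and the same series governs our factor $\omega_T$ below. We do not claim to improve these logarithmic factors.

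**Long steps without noise:** For a prescribed horizon, Altschuler and Parrilo (2025) obtain the silver rate $T^{-1.271}$, and Bok and Altschuler (2024) extend it to composite problems. Our long join is the composition rule of Grimmer et al. (2024) and Zhang and Jiang (2024), in the limit of long blocks. The result closest to ours is the anytime rate of Zhang et al. (2025) for unconstrained gradient descent. We take from it the idea of concatenating blocks of growing length.

**Long steps with noise:** Bai et al. (2025) and Bai and Zhou (2026) design such schedules for strongly convex problems. The latter also combines two kinds of joins. Two recent preprints (arXiv:2612.38556 and arXiv:2612.50733) study the cost of long steps under noise. To our knowledge, none of these works gives an accelerated convex rate at every iterate of a single schedule. We make no claim about the problem with a prescribed horizon.

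**Lower bounds:** Following Tsai et al. (2026), Ma and Chen (2026), and Jung et al. (2026), Ye and Liu (2026) prove that the noiseless exponents $1.271$ and $1.119$ are optimal. We use their hard functions as a black box. We inject noise into separate coordinates, as Grimmer and Shen (2026) do.

## 2 Preliminaries

**Notation:** The norm is Euclidean, and $(s)_+=\max\{s,0\}$. Constants in $O(\cdot)$ are universal. We put
$$
\rho=1+\sqrt2,\qquad q=\log_\rho 2\approx0.7864,\qquad \omega_k=\sqrt{\log(k+20)}\,\log\log(k+20).
$$
The sequence $\omega_k\ge1$ increases, $\omega_k/\sqrt k$ decreases, and $\sum_k1/(k\omega_k^2)<\infty$.

We absorb the constraint into $h$ and make the following assumptions.

**1. Minimizer:** $F$ has a minimizer $x^*$.

**2. Convexity:** $f:\mathbb R^d\to\mathbb R$ is convex, and $h$ is proper, closed and convex with domain $\mathcal X$.

**3. $(L,M)$-smoothness:** There are $L>0$ and $M\ge0$ such that, for all $x,y\in\mathbb R^d$ and $g\in\partial f(y)$,
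$$f(x)\le f(y)+\langle g,x-y\rangle+\tfrac L2\|x-y\|^2+M\|x-y\|.$$

**4. Unbiased oracle:** At $x^t$ we receive $\hat g^t=g^t+\xi^t$, where $g^t=\mathbb E[\hat g^t\mid\mathcal F^{t-1}]\in\partial f(x^t)$ and $\mathcal F^t$ is generated by $\hat g^1,\dots,\hat g^t$.

**5A. Finite variance:** $\mathbb E\|\xi^t\|^2\le\sigma^2$.

**5B. Sub-Gaussian noise:** $\mathbb E[\exp(\lambda\|\xi^t\|^2)\mid\mathcal F^{t-1}]\le\exp(\lambda\sigma^2)$ for $0\le\lambda\le\sigma^{-2}$.

**Lemma 2.1** (Liu and Zhou, 2024, Lemma 2.1). *Under Assumptions 4 and 5B, every $\mathcal F^{t-1}$-measurable vector $\zeta$ satisfies $\mathbb E[\exp\langle\xi^t,\zeta\rangle\mid\mathcal F^{t-1}]\le\exp(\sigma^2\|\zeta\|^2)$.*

### 2.1 Convergence Criterion

We measure $F(x^{T+1})-F(x^*)$. A *schedule* is a deterministic infinite sequence of nonnegative step sizes. As in (1), it may depend on the problem parameters but not on $T$. Guarantees must hold at every $T$.

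## 3 Last-Iterate Convergence with Long Steps

A *block* is a finite list of step sizes, and its *length* is their sum. Two blocks of lengths $A_1,A_2$ can be combined in two ways. In each, let $A$ be the resulting length, $\alpha=A_1/A$ and $\beta=A_2/A$.

- The **plain join** concatenates them, so $\alpha+\beta=1$.
- The **long join** inserts between them the step $\eta>0$ that solves $\eta(A_1+\eta+A_2)=A_1A_2$. Thus $\eta=\alpha\beta A$ and $\alpha+\beta+\alpha\beta=1$.

For $\ell>0$ and a noise budget $V\ge3$, define a block $\mathcal B(\ell,V)$ of length $\ell/(2L)$ recursively.

- **(R1)** If $\ell\le81$, use $\lceil\ell\rceil$ equal steps.
- **(R2)** If $\ell>81$ and $V\ge9/2$, take the long join of $\mathcal B(\ell/\rho,5V/3)$ and $\mathcal B(\ell/\rho,2V/3)$, in this order.
- **(R3)** If $\ell>81$ and $V<9/2$, put $r_j=\frac{81\cdot80}{j(j-1)}\ell$, and let $N$ be the first $j\ge81$ with $r_j\le j$. Start with $\lceil r_N\rceil$ equal steps of total length $r_N/(2L)$. For $j=N-1,\dots,81$, attach $\mathcal B(r_j/j,79)$ on the left by a long join.

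In (R2), $\alpha=\beta=1/\rho$. Join $j$ in (R3) has $\alpha=1/j$ and $\beta=(j-1)/(j+1)$, and produces length $r_j/(2L)$. Every recursive call divides $\ell$ by at least $\rho$, so the recursion ends.

> **Algorithm 1: Proximal SGD with a horizon-free block schedule**
>
> **Input:** $x^1\in\mathcal X$, $L$, and tuning parameters $D,\nu>0$.
>
> For $k\ge1$, let $\tau_k=\dfrac{LD}{\nu\sqrt k\,\omega_k}$ and $\ell_k=\min\{k,\tau_k^{2/3},\tau_k\}$.
>
> Let $\eta_1,\eta_2,\dots$ be the concatenation of $\mathcal B(\ell_1,3),\mathcal B(\ell_2,3),\dots$
>
> **for** $t=1,2,\dots$ **do** $\;x^{t+1}=\operatorname{argmin}_x\ h(x)+\langle\hat g^t,x\rangle+\|x-x^t\|^2/(2\eta_t)$

### 3.1 General Convex Functions

Our upper and lower bounds use the same expression:
$$
\mathcal R_r(T,\nu)=\frac{LD^2}{T^{2/(1+r)}}+\Big(\frac{LD^2}T\Big)^{\frac{1+r}{3-r}}\Big(\frac{\nu D}{\sqrt T}\Big)^{\frac{2-2r}{3-r}}+\frac{\nu D}{\sqrt T}.
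$$

**Theorem 3.1.** *Under Assumptions 1–4 and 5A, Algorithm 1 satisfies, for every $T\ge1$,*
$$
\mathbb E[F(x^{T+1})-F(x^*)]\le O\Big(\frac{\|x^1-x^*\|^2}{D^2}+\frac{M^2+\sigma^2}{\nu^2}\Big)\,\mathcal R_q(T,\nu\omega_T).
$$

**Theorem 3.2.** *Under Assumptions 1–4 and 5B, for every $T\ge1$ and $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$
F(x^{T+1})-F(x^*)\le O\Big(\frac{\|x^1-x^*\|^2}{D^2}+\frac{M^2+\sigma^2\log(e/\delta)}{\nu^2}\Big)\,\mathcal R_q(T,\nu\omega_T).
$$

The prefactors are constant when $D\ge\|x^1-x^*\|$ and, respectively, $\nu=M+\sigma$ or $\nu=M+\sigma\sqrt{\log(e/\delta)}$. The middle term of $\mathcal R_q(T,\nu\omega_T)$ is a weighted geometric mean of $LD^2/T$ and $\nu D\omega_T/\sqrt T$. Hence Theorem 3.1 implies the rate (1).

With $\chi=LD/\nu\ge1$, the two bounds compare as follows, in units of $LD^2$ and without logarithms.

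| Range | Bound (1) | Theorem 3.1 |
|---|---|---|
| $T\le\chi^{0.893}$ | $T^{-1}$ | $T^{-1.119}$ |
| $\chi^{0.893}\le T\le\chi^2$ | $T^{-1}$ | $\chi^{-0.193}\,T^{-0.904}$ |
| $T\ge\chi^2$ | $\chi^{-1}T^{-1/2}$ | $\chi^{-1}T^{-1/2}$ |

If $M=\sigma=0$, the proof applies with $\ell_k=k$. It then gives the rate of Zhang et al. (2025) for composite objectives.

### 3.2 Optimality of the Exponents

Fix a schedule. Let $\mathcal E(t)$ be the supremum of $\mathbb E[F(x^{t+1})-F(x^*)]$ over all dimensions and all instances of Assumptions 1–4 with $h=0$, $M=0$, $\|x^1-x^*\|\le D$ and $\|\xi^s\|\le\sigma$ for all $s$. Such noise satisfies both 5A and 5B.

**Theorem 3.3.** *For every $r\in(1/2,q)$ there is $c_r>0$ with the following property. If $T\ge1$, $0<\varepsilon\le LD^2/16$, and a schedule satisfies*
$$
\mathcal E(t)\le\varepsilon\,(T/t)^2\qquad\text{for all }1\le t\le T, \tag{2}
$$
*then $\varepsilon\ge c_r\,\mathcal R_r(T,\sigma)$.*

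Some condition on earlier times is needed, since otherwise the schedule could be designed for $T$ alone. Condition (2) is mild. Any anytime guarantee $\mathcal E(t)\le U(t)$ with $t^2U(t)$ nondecreasing satisfies it with $\varepsilon=U(T)$. Theorem 3.1 is of this form. No guarantee of this form can therefore improve our exponents in any one phase, even by sacrificing the other two.

## 4 Unified Theoretical Analysis

We show that a block of length $A$ behaves like one stochastic proximal-point step of size $A$, at a cost of $O(1+(LA)^q)$ iterations. We then control the iterates inside the block. Proofs are in Appendices A and B.

A *run* is any trajectory of the update with $\hat g^t=g^t+\xi^t$, where $g^t\in\partial f(x^t)$ and $\xi^t\in\mathbb R^d$ are arbitrary. For $t\ge2$, optimality of the update gives
$$
s^t:=\frac{x^{t-1}-x^t}{\eta_{t-1}}-\hat g^{t-1}\in\partial h(x^t),\qquad G^t:=g^t+s^t\in\partial F(x^t).
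$$
When the iterate $x^t$ is named $y$, we write $G_y$ for $G^t$. A vector is *$t$-predictable* if it is a Borel function of $(g^1,\xi^1,\dots,\xi^{t-1},g^t)$. Both $x^t$ and $G^t$ are $t$-predictable.

We write $X\preceq Y+[w]$ if, on every run,
$$
X\le Y+\sum_t\Big(\langle\xi^t,\zeta^t\rangle+w_t\big(M^2+\|\xi^t\|^2\big)\Big). \tag{3}
$$
Here the sum is finite, $\zeta^t$ is $t$-predictable, and the $w_t\ge0$ are constants with $\sum_tw_t\le w$. These relations can be added and multiplied by nonnegative constants.

Consider a block built by joins from single steps of size at most $1/(2L)$. Its *noise factor* $v$ is $1$ for a single step, and is otherwise defined from the factors $v_1,v_2$ of its left and right parts:
$$
v=v_2+\alpha^2v_1\ \ \text{(plain join)},\qquad v=v_2+\alpha^2(v_1+1)\ \ \text{(long join)}. \tag{4}
$$
We regard a list of equal steps as built by plain joins from right to left, so its factor is at most $\sum_ii^{-2}<2$.

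**Lemma 4.1.** *Suppose such a block has length $A$ and noise factor $v$, starts at $x=x^t$, and ends at $z$. For every $t$-predictable $u\in\mathcal X$,*
$$
\|z-u\|^2+2A\big(F(z)-F(u)\big)+A^2\|G_z\|^2\preceq\|x-u\|^2+[4vA^2].
$$

The proof compares the right part of a join with a point built from an exact proximal step on $F$. This point is predictable, so the noise enters only as in (3). Proximal points of $F$ also serve as an analytical tool in Condat and Richtárik (2026).

Using only symmetric long joins would multiply $v$ by at least $1+\rho^{-2}$ at every level. Rules (R2) and (R3) keep $v$ bounded at the cost of a constant factor in the number of steps.

**Lemma 4.2.** *The block $\mathcal B(\ell,3)$ has noise factor at most $3$. If $\ell\le1$, it is a single step. If $\ell>1$, it has at most $62\ell^q$ steps, each of size at least $1/(4L)$.*

The next lemma bounds the cost of stopping inside a block.

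**Lemma 4.3.** *Suppose $\mathcal B(\ell,3)$, with $\ell>1$ and length $A$, starts at $x=x^t$ for some $t\ge2$. Every iterate $z$ that it produces satisfies*
$$
F(z)-F(x)\preceq42LA^2\|G_x\|^2+[200LA^2].
$$

This explains the choice of $\ell_k$. After $k$ blocks of length about $A$, the error is about $D^2/(kA)$, and the subgradient has size about $D/(kA)+\nu$. Stopping inside the next block costs a further $LD^2/k^2+LA^2\nu^2$. The conditions $\ell_k\le k$ and $\ell_k\le\tau_k^{2/3}$ keep both terms of order at most $D^2/(kA)$.

**Lemma 4.4.** *Suppose $X\ge0$ on every run and $X\preceq B+[w]$ for a constant $B$. Under Assumptions 4 and 5A, $\mathbb EX\le B+w(M^2+\sigma^2)$. Under Assumptions 4 and 5B, with probability at least $1-\delta$,*
$$
X\le2B+2wM^2+w\sigma^2\big(2+16\log(1/\delta)\big).
$$

No bound on the $\zeta^t$ is assumed, because validity on every run forces one. This is in the spirit of Rakhlin and Sridharan (2017). The decreasing exponential weights in the proof come from Liu et al. (2023).

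## 5 Conclusion

Long steps improve the horizon-free guarantee of proximal SGD even when gradients are noisy. The optimal rate has three phases, and we have determined the exponents of each.

Several gaps remain. The lower bound does not settle subpolynomial factors or the dependence on $M$. Our constants are not optimized. The upper bound requires Euclidean geometry and smoothness on all of $\mathbb R^d$.

## Appendix A: Technical Lemmas

### A.1 One-Step Inequalities

Consider a step of size $\eta$ from $x=x^t$ to $x'=x^{t+1}$. We omit the index $t$ and use primes for $t+1$.

**Lemma A.1.** *Let $u\in\mathcal X$.*

*(a) If $\eta\le1/(2L)$, then*
$$\|x'-u\|^2+2\eta(F(x')-F(u))+\eta^2\|G'\|^2\le\|x-u\|^2+2\eta\langle\xi,u-x\rangle+4\eta^2(M^2+\|\xi\|^2).$$

*(b) If $t\ge2$, then*
$$\|x'-u\|^2+2\eta(F(x)-F(u))\le\|x-u\|^2+\eta^2\|G\|^2+2\eta\langle\xi,u-x+\eta G\rangle+\eta^2\|\xi\|^2.$$

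*(c) If $\eta\ge1/(4L)$, then*
$$F(x')-F(u)\le3L\big(\|x-u\|^2+\|x'-u\|^2\big)+(M^2+\|\xi\|^2)/(2L).$$

*Proof.* Put $p=g+s'$, so that $x-x'=\eta(p+\xi)$.

(a) Let $\gamma=g'-g$ and $m=(\|\gamma\|-M)_+$. For every $y$,
$$f(x')+\langle g',y-x'\rangle\le f(y)\le f(x)+\langle g,y-x\rangle+\tfrac L2\|y-x\|^2+M\|y-x\|.$$
Taking $y-x$ of norm $m/L$ in the direction of $\gamma$ gives $f(x)\ge f(x')+\langle g',x-x'\rangle+m^2/(2L)$. Combine this with the subgradient inequalities for $g$ and $s'$, and use $\eta\le 1/(2L)$:
$$\langle p,x'-u\rangle\ge F(x')-F(u)+\eta\langle\gamma,p+\xi\rangle+\eta m^2.$$
Substitute into
$$\|x-\eta\xi-u\|^2=\|x'-u\|^2+2\eta\langle p,x'-u\rangle+\eta^2\|p\|^2.$$
Since $G'=p+\gamma$, we obtain (a) with last term $\eta^2(\|\gamma-\xi\|^2-2m^2)$. Finally,
$$\|\gamma-\xi\|^2\le(m+M+\|\xi\|)^2\le2m^2+4(M^2+\|\xi\|^2).$$

(b) We have $\|x'-u\|^2=\|x-u\|^2-\|x-x'\|^2+2\eta\langle p+\xi,u-x'\rangle$. Also,
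$$\langle g,u-x\rangle\le f(u)-f(x),\qquad\langle s',u-x'\rangle\le h(u)-h(x')\le h(u)-h(x)+\langle s,x-x'\rangle.$$
Hence $\langle p+\xi,u-x'\rangle\le F(u)-F(x)+\langle\xi,u-x\rangle+\langle G+\xi,x-x'\rangle$. Conclude with $2\eta\langle G+\xi,x-x'\rangle-\|x-x'\|^2\le\eta^2\|G+\xi\|^2$.

(c) Smoothness, convexity and Young's inequality give
$$F(x')-F(u)\le\langle p,x'-u\rangle+L\|x'-x\|^2+M^2/(2L).$$
Moreover,
$$\langle p,x'-u\rangle=\frac{\langle x-x',x'-u\rangle}{\eta}-\langle\xi,x'-u\rangle\le\frac{\|x-u\|^2}{4\eta}+L\|x'-u\|^2+\frac{\|\xi\|^2}{4L}.$$
Now use $\|x'-x\|^2\le2\|x-u\|^2+2\|x'-u\|^2$. ∎

### A.2 Proof of Lemma 4.4

Let the sum in (3) run over $t\le n$. Put
$$\Phi_0=B+wM^2,\qquad\Phi_t=\Phi_{t-1}+\langle\xi^t,\zeta^t\rangle+w_t\|\xi^t\|^2.$$
Then $0\le X\le\Phi_n$ on every run. Any history up to $g^t$ extends to a run with arbitrary $\xi^t$ and zero noise afterwards. Thus $\Phi_{t-1}+\langle\xi,\zeta^t\rangle+w_t\|\xi\|^2\ge0$ for all $\xi$, and so
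$$\Phi_{t-1}\ge0,\qquad\|\zeta^t\|^2\le4w_t\Phi_{t-1}. \tag{5}$$

Under 5A, induction and (5) show that $\zeta^t$ is square integrable and that $\mathbb E\Phi_t\le\mathbb E\Phi_{t-1}+w_t\sigma^2$. This proves the first claim.

Under 5B we may assume $\sigma,w>0$, since otherwise $\Phi_n=\Phi_0$. Let $\lambda_t=1/\big(8\sigma^2(w+\sum_{s\le t}w_s)\big)$. Then $2\lambda_tw_t\le\sigma^{-2}$ and $\lambda_t+8\sigma^2w_t\lambda_t^2\le\lambda_{t-1}$. By Cauchy–Schwarz, Lemma 2.1 and (5),
$$
\mathbb E[e^{\lambda_t\Phi_t}\mid\mathcal F^{t-1}]\le\exp\big(\lambda_t\Phi_{t-1}+2\lambda_t^2\sigma^2\|\zeta^t\|^2+\lambda_tw_t\sigma^2\big)\le\exp\Big(\lambda_{t-1}\Phi_{t-1}+\frac{w_t}{8w}\Big).
$$
Hence $\mathbb Ee^{\lambda_n\Phi_n}\le e^{\lambda_0\Phi_0+1/8}$. Markov's inequality and $\lambda_n\ge\lambda_0/2=1/(16\sigma^2w)$ finish the proof. ∎

## Appendix B: Missing Proofs in Section 4

### B.1 Proof of Lemma 4.1

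We use induction on the construction. A single step is Lemma A.1(a).

For a join, we may assume $A=1$ after dividing the steps by $A$ and multiplying $F$ and the oracle by $A$. The middle step is $\eta=\alpha\beta$ for a long join, and we put $\eta=0$ for a plain join. Let $y$ be the end of the left part. Define
$$\lambda=\beta+\eta=1-\alpha,\qquad p=\operatorname{argmin}_{y'}\ F(y')+\frac{\|y'-y\|^2}{2\lambda},\qquad u'=\beta^2(u+\kappa_1y+\kappa_2p).$$
The weights $\kappa_1,\kappa_2\ge0$ are chosen below and satisfy $1+\kappa_1+\kappa_2=\beta^{-2}$. Thus $u'\in\mathcal X$, and $u'$ is predictable once $y$ is reached.

The induction hypothesis for the left part gives
$$\|y-u\|^2+2\alpha(F(y)-F(u))+\alpha^2\|G_y\|^2\preceq\|x-u\|^2+[4v_1\alpha^2]. \tag{6}$$
The hypothesis for the right part, together with Lemma A.1(b) if $\eta>0$, gives
$$
\begin{aligned}
&\|z-u'\|^2-\|y-u'\|^2+2\beta F(z)+2\eta F(y)-2\lambda F(u')\\
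&\qquad+\beta^2\|G_z\|^2-\eta^2\|G_y\|^2\preceq[4v_2\beta^2+\eta^2].
\end{aligned}\tag{7}
$$
Add $\beta^{-2}$ times (7) to (6). By (4), the total noise weight is at most $4v$. It remains to bound the left side from below.

The difference $\|z-u'\|^2-\|y-u'\|^2$ is affine in $u'$. The squared distances therefore sum to
$$\|z-u\|^2+\kappa_1\|z-y\|^2+\kappa_2\big(\|z-p\|^2-\|y-p\|^2\big).$$
Convexity gives $\beta^{-2}F(u')\le F(u)+\kappa_1F(y)+\kappa_2F(p)$. With $\theta=\beta^{-1}-1-\lambda\kappa_2$, the function values therefore sum to at least
$$2(F(z)-F(u))+2\lambda\kappa_2(F(z)-F(p))+2\theta(F(z)-F(y)).$$
To check this, compare the coefficients of $F(u)$, $F(p)$ and $F(z)$. The coefficient of $F(y)$ then agrees because all coefficients sum to zero.

Since $(y-p)/\lambda\in\partial F(p)$,
$$2\lambda(F(z)-F(p))\ge\|y-p\|^2+\|z-p\|^2-\|z-y\|^2.$$
The left side thus exceeds $\|z-u\|^2+2(F(z)-F(u))+\|G_z\|^2$ by at least
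$$\Gamma=\Big(\alpha^2-\frac{\eta^2}{\beta^2}\Big)\|G_y\|^2+2\theta(F(z)-F(y))+(\kappa_1-\kappa_2)\|z-y\|^2.$$

*Long join.* Take $\kappa_1=\kappa_2=(1-\beta^2)/(2\beta^2)$. Since $(1+\alpha)(1+\beta)=2$, we have $\lambda=2\beta/(1+\beta)$ and hence $\theta=0$. So $\Gamma=0$.

*Plain join.* Take $\kappa_1=\alpha/\beta^2$ and $\kappa_2=\alpha/\beta$. Then $\theta=\alpha^2/\beta$ and $\kappa_1-\kappa_2=\alpha^2/\beta^2$. From $F(z)-F(y)\ge\langle G_y,z-y\rangle$ we get $\Gamma\ge\alpha^2\|G_y+(z-y)/\beta\|^2\ge0$. ∎

### B.2 Proof of Lemma 4.2

The case $\ell\le1$ is immediate. For $\ell>1$ we show by induction that $\mathcal B(\ell,V)$ has noise factor at most $V$, that its steps are at least $1/(4L)$, and that their number $n$ satisfies
$$n+1\le\ell^q\big(4+100/\sqrt V\big). \tag{8}$$
Setting $V=3$ then proves the lemma. Note that $q>3/4$ and that $n+1$ is additive under long joins.

**(R1).** The factor is below $2$, and each step is $\ell/(2L\lceil\ell\rceil)\ge1/(4L)$. Also $n+1\le\ell+2\le4\ell^{3/4}$ on $[1,81]$.

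**(R2).** Both budgets are at least $3$, and $\ell/\rho>1$. The middle step is $\ell/(2L\rho^2)>1/(2L)$. The noise factor is at most $2V/3+(5V/3+1)/\rho^2$, which is at most $V$ because $(\rho^2-5)V\ge3$. Finally, (8) follows from $(\ell/\rho)^q=\ell^q/2$ and $\sqrt{3/5}+\sqrt{3/2}<2$.

**(R3).** The noise factor is at most $2+80\sum_{j\ge81}j^{-2}\le3$. For $j<N$ we have $r_j/j>1$, so the middle step $\frac{r_j}{2Lj}\cdot\frac{j-1}{j+1}$ is at least $1/(4L)$. Also $r_N=r_{N-1}(N-2)/N>1$, so the equal steps are at least $1/(4L)$.

From $r_{N-1}>N-1$ and $\ell>81$ we get $(N-2)^3<81^2\ell\le27\ell^{9/4}$. Hence $\lceil r_N\rceil+1\le N+1\le4\ell^q$. Since $r_j/j\le81^2\ell/j^3$,
$$\sum_{j\ge81}(r_j/j)^q\le\ell^q\sum_{j\ge81}(81^2/j^3)^{3/4}\le\ell^q\Big(\frac1{27}+\frac{12}5\Big)\le3\ell^q.$$
Therefore $n+1\le\ell^q\big(4+3(4+100/\sqrt{79})\big)\le50\ell^q$. This implies (8) for $V<9/2$. ∎

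### B.3 Proof of Lemma 4.3

We first decompose an arbitrary prefix of a block with length $A$ and noise factor $v$. The prefix splits into consecutive segments. Segment $i$ is a complete sub-block, of length $A_i$ and factor $v_i$, followed by at most one step $\bar\eta_i\le A_i$. We put $\bar\eta_i=0$ if there is no such step. Moreover,
$$\sum_i(A_i+\bar\eta_i)\le A,\qquad\sum_i(v_iA_i^2+\bar\eta_i^2)\le vA^2. \tag{9}$$

This follows by induction, the case of a single step being trivial. A prefix of a join is either a prefix of the left part, or consists of the left part, the middle step if any, and a prefix of the right part. In the notation of that join, $\eta\le A_1$, and (4) gives $v_1A_1^2+\eta^2+v_2A_2^2\le vA^2$.

Now put $\Theta(y)=\|y-x\|^2+4A^2\|G_x\|^2$. For all $y\in\mathcal X$,
$$2(F(x)-F(y))\le2\|G_x\|\|y-x\|\le\Theta(y)/(2A).$$
Let segment $i$ go from $z_{i-1}$ to $z_i$, and let its sub-block end at $y$. Lemmas 4.1 and A.1(b), with $u=x$, give
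$$
\begin{aligned}
\Big(1-\frac{A_i}{2A}\Big)\Theta(y)+A_i^2\|G_y\|^2&\preceq\Theta(z_{i-1})+[4v_iA_i^2],\\
\Theta(z_i)&\preceq\Big(1+\frac{\bar\eta_i}{2A}\Big)\Theta(y)+\bar\eta_i^2\|G_y\|^2+[\bar\eta_i^2].
\end{aligned}
$$
Set $\mu_i=e^{(A_i+\bar\eta_i)/A}$. Then $\mu_i(1-A_i/(2A))\ge1+\bar\eta_i/(2A)$, so
$$\Theta(z_i)\preceq\mu_i\Theta(z_{i-1})+[4\mu_i(v_iA_i^2+\bar\eta_i^2)].$$
By (9), $\prod_i\mu_i\le e$. Since $v\le3$, every iterate $z$ of the block satisfies $\Theta(z)\preceq4eA^2\|G_x\|^2+[12eA^2]$. Hence
$$\|z-x\|^2\preceq7A^2\|G_x\|^2+[33A^2].$$
Apply this to $z$ and to its predecessor. Lemma A.1(c), which Lemma 4.2 permits, and $1/(2L)\le2LA^2$ give the claim. ∎

## Appendix C: General Convex Functions

We prove Theorems 3.1 and 3.2 together. Let $K$ be the number of blocks completed within the first $T$ steps. The first block is a single step, so $1\le K\le T$. Let $y_k$ be the end of block $k$, with $y_0=x^1$. Put
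$$A_k=\frac{\ell_k}{2L},\qquad S_k=\sum_{j=k}^KA_j,\qquad D_0=\|x^1-x^*\|,\qquad\varepsilon=\frac{LD^2}{K\ell_K}.$$

**Step 1: the function value at $y_K$.** Define $u_1=x^*$ and $u_{k+1}=(S_{k+1}u_k+A_ky_k)/S_k$, so that $u_{K+1}=y_K$. Lemmas 4.1 and 4.2 give
$$\|y_k-u_k\|^2+2A_k(F(y_k)-F(u_k))\preceq\|y_{k-1}-u_k\|^2+[12A_k^2].$$
By convexity, $F(u_{k+1})-F(u_k)\le\frac{A_k}{S_k}(F(y_k)-F(u_k))$. For $k<K$ we also have $\|y_k-u_{k+1}\|^2/S_{k+1}\le\|y_k-u_k\|^2/S_k$. Dividing by $2S_k$ and summing yields
$$F(y_K)-F(x^*)\preceq\frac{D_0^2}{2S_1}+\Big[6\sum_{k\le K}\frac{A_k^2}{S_k}\Big]. \tag{10}$$

**Step 2: the subgradient at $y_K$.** View the first $K$ blocks as one block, built by plain joins from right to left. By (4), its noise factor is at most $3\sum_k(A_k/S_k)^2$. Lemma 4.1 with $u=x^*$ gives
$$\|G_{y_K}\|^2\preceq\frac{D_0^2}{S_1^2}+\Big[12\sum_{k\le K}\frac{A_k^2}{S_k^2}\Big]. \tag{11}$$

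**Step 3: the sums.** The sequence $A_k/k$ is nonincreasing, and $kA_k$ is nondecreasing. The first property gives $A_{K+1}\le2A_K$ and $S_k\ge(K-k+1)A_K/2$. The second gives $A_k\le2A_K$ for $K/2<k\le K$, and $S_k\ge kA_k/2$ for $k\le K/2$. Therefore
$$\sum_{k\le K}\frac{A_k^2}{S_k^2}=O(1),\qquad\sum_{k\le K}\frac{A_k^2}{S_k}\le\frac4{KA_K}\sum_{k\le K}A_k^2+8A_K\log(eK).$$
The definition of $\ell_k$ gives
$$
\nu^2\sum_kA_k^2\le\sum_k\frac{D^2}{4k\omega_k^2}=O(D^2),\qquad\frac{\nu^2\max\{\ell_K,\ell_K^2\}}L\le\frac{\nu^2\tau_K^2}{L\ell_K}=\frac{\varepsilon}{\omega_K^2},\qquad\frac{LD^2}{K^2}\le\varepsilon.
$$
Since $\log(eK)=O(\omega_K^2)$, it follows that
$$\sum_{k\le K}\frac{A_k^2}{S_k}+LA_K^2=O(\varepsilon/\nu^2),\qquad\frac1{S_1}+\frac{LA_K^2}{S_1^2}=O(\varepsilon/D^2).$$

Either step $T$ ends block $K$, or it lies inside block $K+1$ and $\ell_{K+1}>1$. In the second case we add Lemma 4.3 to (10) and use (11). In both cases,
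$$F(x^{T+1})-F(x^*)\preceq O(\varepsilon D_0^2/D^2)+[O(\varepsilon/\nu^2)]. \tag{12}$$

**Step 4: from blocks to iterations.** We have $\ell_k\le K\ell_K/k$ for $k\le K$, and $\ell_{K+1}\le2\ell_K$. Lemma 4.2 gives
$$T\le\sum_{k\le K+1}(1+62\ell_k^q)=O\big(K(1+\ell_K^q)\big).$$
There are three cases.

- If $\ell_K=K$, then $T=O(K^{1+q})$ and $\varepsilon=O(LD^2/T^{2/(1+q)})$.
- If $\ell_K=\tau_K$, then $\ell_K\le1$ and $T=O(K)$. So $\varepsilon=\nu D\omega_K/\sqrt K=O(\nu D\omega_T/\sqrt T)$.
- If $\ell_K=\tau_K^{2/3}$, then $\ell_K\ge1$ and $T=O(K\ell_K^q)$. Hence
$$\varepsilon=O\Big(\frac{LD^2}T\,\ell_K^{q-1}\Big),\qquad\varepsilon=\sqrt{\ell_K}\,\frac{\nu D\omega_K}{\sqrt K}=O\Big(\frac{\nu D\omega_T}{\sqrt T}\,\ell_K^{(1+q)/2}\Big).$$
The geometric mean of these bounds with weights $\frac{1+q}{3-q}$ and $\frac{2-2q}{3-q}$ cancels $\ell_K$ and gives the middle term of $\mathcal R_q$.

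Thus $\varepsilon=O(\mathcal R_q(T,\nu\omega_T))$. Applying Lemma 4.4 to (12) proves both theorems. ∎

## Appendix D: Optimality of the Exponents

By rescaling, assume $L=D=1$. Fix $r\in(1/2,q)$, and define $c>1$ by $1+\sqrt{1+c}=2^{1/r}$. Constants in $\lesssim$ and $\gtrsim$ depend only on $r$.

The proof has two parts. Condition (2) limits how much any set of long steps can amplify a displacement. Limited amplification in turn limits the sum of the steps.

### D.1 Hard Instances

Let $R(\eta_1,\dots,\eta_n)$ be the supremum of $2(f(x^{n+1})-f(x^*))/\|x^1-x^*\|^2$ for noiseless gradient descent, over convex $1$-smooth functions and starting points in all dimensions. For the empty list, $R=1$.

**Lemma D.1** (Ye and Liu, 2026, Lemma 2.4). *For every $c>1$ there is $a\ge2$ such that the following holds for all nonnegative $\eta_1,\dots,\eta_n$. Let $k\ge0$ and $0=t_0<t_1<\dots<t_k<t_{k+1}=n+1$, with $\eta_{t_i}>2$ for $1\le i\le k$. Put $s_i=\sum_{t_{i-1}<t<t_i}\eta_t$. Then*
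$$R(\eta_1,\dots,\eta_n)\ge\frac1{4(1+s_{k+1})}\prod_{i=1}^k\Big(\frac{\eta_{t_i}-2}{c(a+s_i)}\Big)^2.$$

**Lemma D.2.** *For every $t\ge1$,*
$$\mathcal E(t)\ge\frac12R(\eta_1,\dots,\eta_t)+\frac{\sigma^2}4\sum_{s\le t}\eta_s^2R(\eta_{s+1},\dots,\eta_t).$$

*Proof.* Take a sum of functions $f_0,\dots,f_t$ on orthogonal subspaces. The ratio defining $R$ is invariant under translations and under $f\mapsto\lambda^2f(\cdot/\lambda)$. Choose $f_0$ nearly extremal for $(\eta_1,\dots,\eta_t)$, with initial distance $1$.

For each $s$ with $\sigma\eta_s>0$, choose $f_s$ nearly extremal for $(\eta_{s+1},\dots,\eta_t)$, with minimizer $0$ and starting point $\sigma\eta_se_s$ for a unit vector $e_s$. Initialize this component at $0$, and let $\xi^s=\pm\sigma e_s$ with an independent fair sign. For all other $s$, omit $f_s$ and let $\xi^s=0$.

With probability $1/2$, step $s$ moves component $s$ to its nearly extremal starting point. Otherwise its final gap is still nonnegative. Summing the gaps proves the claim. ∎

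### D.2 A Combinatorial Inequality

Consider a list $d_0,b_1,d_1,\dots,b_n,d_n$ with $d_j>0$ and $b_t\ge0$. Deleting the entries $b_t$ with $t\in I$ cuts the list into $|I|+1$ pieces. Let $\Psi(I)$ be $\prod_{t\in I}(b_t/c)$ divided by the product of the sums of these pieces.

**Lemma D.3.** $\max_I\Psi(I)\ge\big(\sum_jd_j^r\big)^{-1/r}$.

Splitting an extremal list is the strategy of Jung et al. (2026) and Ye and Liu (2026). We need it for unequal $d_j$, so we give a proof.

*Proof.* We first show that
$$\alpha,\beta>0,\quad\alpha+\beta+c\alpha\beta=1\quad\Longrightarrow\quad\alpha^r+\beta^r\ge1. \tag{13}$$
Let $s=\sqrt{1+c}$. For $\alpha\le\beta$, parametrize the closed curve by $c\alpha=se^{-x}-1$ and $c\beta=se^x-1$, with $0\le x\le\log s$. The function $\alpha^r+\beta^r$ equals $1$ at both endpoints. Its derivative has the sign of
$$2x-(1-r)\log\frac\beta\alpha=2rx-(1-r)\sum_{j\ge1}\frac{2\sinh(jx)}{js^j}.$$
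This expression is concave and vanishes at $0$, so once negative it stays negative. The minimum of $\alpha^r+\beta^r$ is therefore at an endpoint, which proves (13).

We now use induction on $n$, the case $n=0$ being trivial. Fix the $d_j$ and put $W(b)=\max_I\Psi(I)$. The function $W$ is continuous. It tends to infinity with $\|b\|$: pass to a subsequence on which every coordinate is bounded or divergent, and let $I$ be the divergent coordinates. We may therefore assume that $b$ minimizes $W$. Call $I$ *optimal* if $\Psi(I)=W(b)$. An optimal set contains only indices with $b_t>0$.

Inserting such an index $t$ into a set multiplies $\Psi$ by
$$\frac{b_t}c\Big(\frac1l+\frac1{l'}+\frac{b_t}{ll'}\Big),$$
where $l,l'$ are the sums of the two new pieces. This factor is strictly decreasing in $l$ and $l'$. Given optimal $I$ and $J$, insert the elements of $J\setminus I$ one at a time into $I\cap J$ and into $I$. This shows that
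$$\Psi(I\cup J)\Psi(I\cap J)\ge\Psi(I)\Psi(J),$$
with strict inequality if $I$ and $J$ are nonempty and disjoint. Hence intersections of optimal sets are optimal, and any two nonempty optimal sets meet.

If some $t$ lay in every optimal set, slightly decreasing $b_t$ would decrease $W$. So $\emptyset$ is optimal. It is not the only optimal set, since otherwise slightly increasing $b_1$ would decrease $W$. The intersection $I_0$ of all nonempty optimal sets is therefore nonempty and optimal.

Suppose $I_0$ contains distinct $s,t$ with $b_s\ge b_t$. For small $x>0$, replace these entries by $b_s+x$ and $b_t-x+x^3$. Their sum increases and their product decreases. Every optimal value then decreases, which contradicts minimality. So $I_0=\{t\}$ for some $t$.

Let $Z$ be the total of the list, and let $Z_1,Z_2$ be the sums on the two sides of $b_t$. The equality $\Psi(\{t\})=\Psi(\emptyset)$ says that $(Z_1/Z,Z_2/Z)$ satisfies the hypothesis of (13). Since $\{t\}$ is optimal, the empty set is optimal for each of the two side lists. By induction,
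$$W(b)^{-r}=Z^r\le Z_1^r+Z_2^r\le\sum_jd_j^r.\qquad∎$$

### D.3 Proof of Theorem 3.3

With $a$ from Lemma D.1, put
$$b_t=(\eta_t-2)_+,\qquad\operatorname{gap}(s,t)=a(t-s)+\sum_{s<i<t}b_i,\qquad Z=aT+\sum_{t\le T}b_t.$$
Since $a\ge2$, we have $\operatorname{gap}(s,t)\ge a+\sum_{s<i<t}\eta_i$. For a nonempty set $I=\{t_0<\dots<t_m\}\subseteq\{1,\dots,T\}$, define its *amplification*
$$\Delta(I)=\frac{b_{t_0}}c\prod_{i=1}^m\frac{b_{t_i}}{c\operatorname{gap}(t_{i-1},t_i)}.$$

**Step 1: small error limits amplification.** We claim that
$$\Delta(I)\le4\sqrt{\mathcal E(t_m)}\,\min\{1/\sigma,\ Z,\ a\,t_m^{1/r}\}. \tag{14}$$
We may assume that all $b_{t_i}$ are positive. Take the term $s=t_0$ in Lemma D.2 at time $t_m$, and apply Lemma D.1 with the indices $t_1,\dots,t_m$. This gives $\mathcal E(t_m)\ge\sigma^2\Delta(I)^2/16$.

Next let $I'$ maximize $\Psi$ for the list $a,b_1,a,\dots,b_{t_0-1},a$. The empty set and Lemma D.3 show that $\Psi(I')\ge\max\{1/Z,\,1/(at_0^{1/r})\}$. Take the first term in Lemma D.2, and apply Lemma D.1 with the indices $I'\cup I$. This gives $\mathcal E(t_m)\ge\Psi(I')^2\Delta(I)^2/8$, and (14) follows.

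**Step 2: small amplification limits the steps.** Let $J$ be an interval of times, and suppose $\Delta(I)\le\bar\Delta$ for all nonempty $I\subseteq J$, where $\bar\Delta>0$. We claim that
$$\sum_{t\in J}b_t\lesssim\bar\Delta+|J|\,\bar\Delta^{1-r}. \tag{15}$$

Take a subinterval of $m$ times whose $b_t$ sum to $B\ge288\bar\Delta$. Form a list from these $b_t$, with inner entries $d_j=a$ and both outer entries equal to $\Lambda=(B+a(m-1))/16$. Then $\Lambda\ge18\bar\Delta$. We have $\Psi(\emptyset)=1/(18\Lambda)$, while every nonempty $I$ has $\Psi(I)\le\bar\Delta/\Lambda^2\le1/(18\Lambda)$. Lemma D.3 gives
$$(18\Lambda)^r\le2\Lambda^r+ma^r.$$
As $18^r>4$, this implies $m\ge(\bar\Delta/a)^r$.

Now cut $J$ greedily into minimal subintervals with sum at least $288\bar\Delta$, and a remainder with smaller sum. Singletons give $b_t\le c\bar\Delta$, so each piece has sum at most $(288+c)\bar\Delta$. There are at most $1+|J|(a/\bar\Delta)^r$ pieces. This proves (15).

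**Step 3: summing over time.** For $j\ge0$, let $J_j$ be the set of integers in $(2^{-j-1}T,\,2^{-j}T]$. By (2) and (14), we may apply (15) on $J_j$ with
$$\bar\Delta_j=2^{j+3}\sqrt\varepsilon\,\min\{1/\sigma,\ Z,\ a(2^{-j}T)^{1/r}\}.$$
Split $\sum_j\bar\Delta_j$ according to whether $2^{-j}T\ge Z^r$. Both parts are bounded by geometric series, so $\sum_j\bar\Delta_j\lesssim\sqrt\varepsilon\,TZ^{1-r}$. Also $|J_j|\le2^{-j}T$ and $\sum_j2^{-jr}<\infty$. Therefore
$$Z\lesssim T+\sqrt\varepsilon\,TZ^{1-r}+T\big(\sqrt\varepsilon\min\{1/\sigma,Z\}\big)^{1-r}. \tag{16}$$

**Step 4: conclusion.** Put $H=\sum_{t\le T}\eta_t\le Z$, $P=1/\varepsilon\ge16$ and $Q=\sigma^2/\varepsilon^2$. Lemma D.2, Lemma D.1 with $k=0$, and Cauchy–Schwarz give
$$\varepsilon\ge\mathcal E(T)\ge\frac1{8(1+H)}+\frac{\sigma^2H^2}{16T(1+H)}.$$
The first term forces $H\ge P/16\ge1$. The second then gives $T\ge Q/512$. In particular, $Z\gtrsim P$ and $T\gtrsim\max\{1,Q\}$.

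At least one term on the right of (16) is $\gtrsim Z$.

- If it is the first, then $T\gtrsim P$.
- If it is the second, then $T\gtrsim P^{r+1/2}\ge P$.
- If it is the third, then $T\gtrsim\max\{Z(\sigma/\sqrt\varepsilon)^{1-r},\ Z^r\varepsilon^{-(1-r)/2}\}$.

In the first two cases, take a geometric mean with $T\gtrsim\max\{1,Q\}$. In the third, use $Z\gtrsim P$. In every case,
$$T\gtrsim P^{\frac{1+r}2}\max\{1,Q\}^{\frac{1-r}2}\qquad\text{and}\qquad T\gtrsim Q.$$
Solving for $\varepsilon$ shows that $\varepsilon$ is at least a constant multiple of each of the three terms of $\mathcal R_r(T,\sigma)$. ∎
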